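\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Power Aware File Downloading with a Bounded Queue:\\ Exact Throughput Tradeoffs and Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much throughput a memoryless file downloading system loses when its virtual power queue may never exceed a level $C$. For one user with known statistics, Wei and Neely showed that the loss is $O(1/C)$. First, an $O(1/C)$ bound is proved for any number of users, with an explicit constant that involves no mixing time. Next, the exact behavior for large $C$ is found when all request and completion probabilities lie strictly between 0 and 1. At finitely many power budgets the loss is asymptotic to an explicit multiple of $1/C$. At every other budget it is either eventually zero or $\Theta(e^{-\theta^*C})$ for an explicit $\theta^*$. Finally, when these probabilities are unknown, an online algorithm keeps the queue below $C$ and converges to the best throughput possible under that bound. With $A$ unknown probabilities and $M$ simultaneous transmissions, its regret over $T$ slots is $O(\sqrt{AMT})$ times the largest file reward, plus a term polylogarithmic in $T$. The leading term is minimax optimal. The algorithms use dynamic programming, and their computation is exponential in the number of users.
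\end{abstract}

\section{Introduction}

An access point sends files to $N$ users over slots $t\in\{0,1,2,\ldots\}$. Each user alternates between downloading one file and waiting a geometric time before requesting another. At most $M$ users are served on a slot, and the transmission option chosen for a user sets both the power spent and the probability that its file finishes. The objective is the largest weighted throughput $\mu^*$ compatible with an average power budget $\beta$.

Wei and Neely \cite{WN14} introduced this model and enforced the budget through a virtual queue. Their main theorem concerns $N=1$ with known statistics. It gives throughput at least $\mu^*-O(1/V)$ with a queue that is deterministically $O(V)$. For $N>1$ they proved that an index heuristic meets the power constraint.

A deterministic queue bound $C$ has a physical meaning: every window of $k$ slots uses energy at most $\beta k+C$. Equivalently, the transmitter runs on a battery of capacity $C$ that recharges at rate $\beta$. Let $\mu_C$ be the best throughput under this bound. The theorem of \cite{WN14} says that $\mu^*-\mu_C=O(1/C)$ for one user. The present paper strengthens it, for all $N$ and $M$, as follows:
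\begin{itemize}
\item The gap satisfies $\mu^*-\mu_C\le(8\beta W+20P\mu^*)/C$, where $W$ is the sum of the users' rewards per file and $P$ is the larger of $\beta$ and the peak power (Theorem \ref{thm:uniform}).
\item Suppose all request and completion probabilities lie strictly between 0 and 1. If $\beta$ is not one of the finitely many corners of the throughput--power curve, the gap is eventually zero or is $\Theta(e^{-\theta^*C})$. In the latter case, the smallest queue bound that permits a gap $\epsilon$ is $\ln(1/\epsilon)/\theta^*+O(1)$ (Theorem \ref{thm:exp}).
\item Under the same assumption, the gap at a corner is $\Lambda\sigma^2/(2C)+O(C^{-2}\ln C)$, where $\Lambda$ is the change of slope and $\sigma^2$ is a minimal energy variance (Theorem \ref{thm:corner}).
\item Throughput $\mu_C$ is attained without knowledge of the request and completion probabilities. The leading term of the regret is minimax optimal up to an absolute constant, and no term depends on $2^N$ or on a mixing time (Theorem \ref{thm:learn}).
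\end{itemize}
Every comparison is with the exact optimum of the coupled system, and the converses hold for all history dependent algorithms. These results concern throughput, queue size and learning time. The algorithms work on the $2^N$ joint file states, and no claim is made about the low complexity heuristic of \cite{WN14}.

The journal version \cite{WN16} proves optimality of that heuristic in a special case without a power constraint. Later work on weakly coupled Markov decision problems gives per-arm gaps that vanish as the number of arms and the budgets grow together \cite{ZHW25,HZXCW26}. It does not address the cost of a queue bound in a fixed system.

Logarithmic tradeoffs are known when the randomness is exogenous. Neely obtains average backlog $O(\log(1/\epsilon))$ for piecewise linear rate--power curves \cite{Neely07,Neely14}, and Huang and Neely obtain batteries of size $O(\log^2(1/\epsilon))$ \cite{HN10}. Srivastava and Koksal \cite{SK10} study finite batteries with concave utility. Vineeth and Mukherji \cite{VM13} find both logarithmic and polynomial regimes for a controlled queue. Onyeze et al.\ \cite{OSHB25} prove a transition from $\Theta(1/C)$ to $e^{-\Theta(C)}$ in an inventory model. The idea of steering a queue toward a threshold from both sides is taken from this literature. Here the randomness comes from coupled chains that the algorithm itself controls, and the exponent and the corner constant are identified exactly.

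General methods for learning a Markov decision problem have regret that grows with the number of states and the diameter \cite{JOA10}. Bounds polynomial in the number of arms are known for learning the Whittle index policy under an ergodicity assumption \cite{AM23}, and Lyapunov methods with bandit feedback treat constrained problems with independent frames \cite{CZE21}. The learning algorithm below borrows optimism and doubling from \cite{JOA10} and a vanishing exploration bonus from \cite{AB09}. It also uses monotonicity to reduce optimism to one planning step, as done for episodic problems in \cite{AGN24}.

\section{Multi-User Downloading with a Bounded Queue}\label{sec:model}

Fix $1\le M\le N$. User $n$ has file state $F_n(t)\in\{0,1\}$, where 1 means active and 0 means idle. It has a finite action set $\cA_n$ containing the action 0. Action $\alpha$ uses power $p_n(\alpha)\ge0$ and completes the file with probability $\phi_n(\alpha)$, where $p_n(0)=\phi_n(0)=0$. A completion makes the user idle on the next slot. An idle user becomes active on the next slot with probability $\lambda_n$. Given the actions, users move independently.

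For $x\in\{0,1\}^N$, let $\cA(x)$ be the set of vectors $a=(a_1,\ldots,a_N)$ with at most $M$ nonzero entries and with $a_n=0$ whenever $x_n=0$. The all-zero action is called \emph{silent}. Let $w_n>0$ be the reward per file of user $n$; in \cite{WN14} this is a priority weight times the mean file size. For a budget $\beta>0$, define:
\[
r(a)=\sum_n w_n\phi_n(a_n),\qquad p(a)=\sum_n p_n(a_n),\qquad \xi(a)=p(a)-\beta,
\]
\[
W=\sum_n w_n,\qquad P=\max\{\beta,\max_a p(a)\}.
\]
Thus $|\xi(a)|\le P$. Write $r(t)$ and $\xi(t)$ for the values under the action $a(t)$ of slot $t$. The throughput is $\liminf_{T\to\infty}\frac1T\sum_{t<T}r(t)$. The symbol $\E_{x,a}f$ denotes the expectation of $f$ at the next file state, given state $x$ and action $a$. The all-active and all-idle states are $\one$ and $\zero$.

\subsection{The queue bound}

The virtual queue starts at $Q(0)=0$ and obeys:
\begin{equation}\label{eq:queue}
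Q(t+1)=[Q(t)+\xi(t)]^+=Q(t)+\xi(t)+U(t),
\end{equation}
where $z^+=\max\{z,0\}$ and $U(t)\in[0,\beta]$ is the wasted budget. An algorithm is \emph{$C$-bounded} if $Q(t)\le C$ for all $t$ on every sample path. Such an algorithm spends at most $\beta k+C$ in any $k$ consecutive slots, so its average power is at most $\beta$.

For $N=1$, the queue \eqref{eq:queue} agrees with the frame based queue of \cite{WN14} at the start of each frame. The algorithm of that paper spends power only when this queue is below a constant times $V$. It is therefore $C$-bounded with $C=O(V)$.

\subsection{Optimal throughput and power prices}

Call a distribution $y$ on pairs $(x,a)$ with $a\in\cA(x)$ \emph{stationary} if the next state has the same law as $x$. Write $y[f]$ for the mean of $f$ under $y$, and define:
\[
\mu^*=\mu^*(\beta)=\max\{y[r]: y \mbox{ stationary},\ y[p]\le\beta\}.
\]
Under any algorithm, every limit point of the expected state--action frequencies is stationary. With probability 1 the same holds for the empirical frequencies. Hence no algorithm that meets the average power constraint has throughput above $\mu^*$.

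The function $\mu^*(\cdot)$ is concave, nondecreasing and piecewise linear. Let $\gamma_0\le\gamma_1$ be its right and left slopes at $\beta$. The budget $\beta$ is a \emph{corner} if $\gamma_0<\gamma_1$. Let $g(\gamma)$ be the maximum of $y[r-\gamma p]$ over stationary $y$. Linear programming duality gives:
\begin{equation}\label{eq:dual}
\mu^*=g(\gamma)+\gamma\beta\qquad\mbox{for all }\gamma\in[\gamma_0,\gamma_1].
\end{equation}
Permanent silence shows that $g(\gamma)\ge0$, so $\gamma_1\le\mu^*/\beta$.

\subsection{Key feature of the value functions}

Define $t$-slot value functions for the queue bound $C$ and for a power price $\gamma\ge0$. Set $J_0=G_0=0$ and, for $q\in[0,C]$:
\begin{align}
J_{t+1}(x,q)&=\max_{a\in\cA(x):\,q+\xi(a)\le C}\big\{r(a)+\E_{x,a}J_t(\cdot,[q+\xi(a)]^+)\big\},\label{eq:dp}\\
G_{t+1}(x)&=\max_{a\in\cA(x)}\big\{r(a)-\gamma p(a)+\E_{x,a}G_t\big\}.\nonumber
\end{align}
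Let $\nabla_nf$ be the value of $f$ with $x_n=1$ minus its value with $x_n=0$, all other arguments being fixed. Let $\omega_n\in[0,w_n]$ be the largest of $0$ and the numbers $w_n-\gamma p_n(\alpha)/\phi_n(\alpha)$ with $\phi_n(\alpha)>0$. The first lemma says that a waiting file is never harmful and is worth at most one file reward.

\begin{lemma}\label{lem:lip}
For all $t$, the function $J_t$ is nonincreasing in $q$, and:
\[
0\le\nabla_nJ_t\le w_n,\qquad 0\le\nabla_nG_t\le\omega_n\max\{1-\lambda_n,\max_\alpha\phi_n(\alpha)\}.
\]
\end{lemma}
\begin{IEEEproof}
Use induction on $t$. A smaller $q$ allows more actions and leads to a next queue value that is no larger. This gives monotonicity in $q$.

Let $x^1$ and $x^0$ differ only in that user $n$ is active in $x^1$ and idle in $x^0$. Applying at $x^1$ the action that is optimal at $x^0$ gives $\nabla_nJ_{t+1}\ge(1-\lambda_n)\E[\nabla_nJ_t]\ge0$, where the expectation is over the next states of the other users.

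Conversely, let $a$ be optimal at $x^1$ and put $\phi=\phi_n(a_n)$. At $x^0$, use $a$ with its $n$th entry replaced by 0. This action is feasible and leads to a queue value that is no larger. Hence:
\[
\nabla_nJ_{t+1}\le w_n\phi+(1-\phi-\lambda_n)\E[\nabla_nJ_t]\le w_n\max\{\phi,1-\lambda_n\}.
\]
Both steps apply to $G_t$ with $\omega_n$ in place of $w_n$, because $w_n\phi-\gamma p_n(a_n)\le\omega_n\phi$.
\end{IEEEproof}

\begin{lemma}\label{lem:span}
Let $S=2W+\mu^*(2C/\beta+1)$. There is a number $\mu_C\le\mu^*$ such that, for all $t,x,q$:
\begin{equation}\label{eq:span}
J_t(\zero,0)-J_t(\zero,C)\le S-W,\qquad |J_t(x,q)-t\mu_C|\le S.
\end{equation}
With probability 1, every $C$-bounded algorithm has $\limsup_T\frac1T\sum_{t<T}r(t)\le\mu_C$, and some $C$-bounded algorithm has throughput $\mu_C$.
\end{lemma}
\begin{IEEEproof}
Take $\gamma=\gamma_1$. Repeating the optimal $t$-slot rule for $G_t$ earns at least $\min G_t$ per block in expectation, so $\min G_t\le tg(\gamma)$. Lemma \ref{lem:lip} then gives $G_t\le tg(\gamma)+W$. Under the queue bound, $t$ slots use energy at most $\beta t+C$. By \eqref{eq:dual}:
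\begin{equation}\label{eq:Jupper}
\sup J_t\le tg(\gamma)+W+\gamma(\beta t+C)\le\mu^*(t+C/\beta)+W.
\end{equation}
Let $k=\lceil C/\beta\rceil$, so that $\sup J_k\le S-W$. Since $k$ silent slots empty the queue, for $t\ge k$ we have:
\[
J_t(\zero,C)\ge J_{t-k}(\zero,0)\ge J_t(\zero,0)-\sup J_k.
\]
For $t<k$ we have $0\le J_t\le\sup J_k$. This proves the first part of \eqref{eq:span}, and with Lemma \ref{lem:lip} it gives $\sup J_t-\inf J_t\le S$.

The sequence $\sup J_t$ is subadditive and $\inf J_t$ is superadditive. After division by $t$ they therefore have a common limit $\mu_C$, and $\inf J_t\le t\mu_C\le\sup J_t$. This proves the second part of \eqref{eq:span}. Also, $\mu_C\le\mu^*$ by \eqref{eq:Jupper}.

Any $C$-bounded algorithm has conditional expected reward at most $t\mu_C+S$ in a block of $t$ slots. The martingale strong law, followed by $t\to\infty$, gives the upper bound. The same law shows that running the optimal rules for horizons $1,2,3,\ldots$ in succession attains $\mu_C$.
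\end{IEEEproof}

\subsection{Performance theorem}

\begin{theorem}\label{thm:uniform}
For every system as above and every $C>0$:
\[
0\le\mu^*-\mu_C\le\frac{8\beta W+20P\mu^*}{C}.
\]
\end{theorem}
\begin{IEEEproof}
If $C<6P$ the right side exceeds $\mu^*$, so assume $C\ge6P$. Put $\tau=C/2-P\ge C/3$. Let $\kappa$ be the symmetric triangular probability density on $[P,C-P]$, which has peak $1/\tau$.

Draw $(X,a)$ from a stationary distribution that attains $\mu^*$. Let $X'$ be the next state and $\xi=\xi(a)$. Then:
\[
\E\xi\le0,\qquad \E|\xi|\le2\beta,\qquad\E\xi^2\le2P\beta.
\]
Define $I_t=\E\int\kappa(q)J_t(X,q)\,dq$. On the support of $\kappa$ we have $q+\xi\in[0,C]$, so the action $a$ is feasible in \eqref{eq:dp}. Since $X'$ and $X$ have the same law:
\begin{equation}\label{eq:smooth}
I_{t+1}-I_t\ge\mu^*+\E\int[\kappa(q-\xi)-\kappa(q)]J_t(X',q)\,dq.
\end{equation}
Split $J_t(X',q)$ into $v(q)=J_t(\zero,q)$ and a remainder, which lies in $[0,W]$ by Lemma \ref{lem:lip}. The negative part of $\kappa(\cdot-\xi)-\kappa$ has integral at most $|\xi|/\tau$. So the remainder contributes at least $-2\beta W/\tau\ge-6\beta W/C$ to \eqref{eq:smooth}.

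The contribution of $v$ is $\E[\bar v(\xi)-\bar v(0)]$, where $\bar v(z)=\int\kappa(q)v(q+z)\,dq$ for $|z|\le P$. The function $\bar v$ is nonincreasing and has a Lipschitz derivative. Almost everywhere:
\[
\bar v''(z)=\frac{v(P+z)-2v(C/2+z)+v(C-P+z)}{\tau^2}\ge-\frac{S-W}{\tau^2}.
\]
Now $\bar v'(0)\E\xi\ge0$ and $S-W\le W+13\mu^*C/(6\beta)$. Taylor's formula gives:
\[
\E[\bar v(\xi)-\bar v(0)]\ge-\frac{9P\beta(S-W)}{C^2}\ge-\frac{1.5\beta W+19.5P\mu^*}{C}.
\]
Substitute both estimates into \eqref{eq:smooth}, sum over $t$, and use $I_t/t\to\mu_C$.
\end{IEEEproof}

The constant in \cite{WN14} involves the second moment of the idle time, while the one above does not. Section \ref{sec:single} shows that Theorem \ref{thm:uniform} is tight up to an absolute factor on some systems. For most budgets, however, the gap is far smaller.

\section{The Exact Tradeoff}\label{sec:exact}

Throughout this section, assume:
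\begin{equation}\label{eq:interior}
0<\lambda_n<1\quad\mbox{and}\quad0<\phi_n(\alpha)<1\qquad\mbox{for all $n$ and all }\alpha\ne0.
\end{equation}
Choose $\eta>0$ so that these probabilities lie in $[\eta,1-\eta]$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the system and on $\beta$, but not on $C$ or on the algorithm being bounded. Two facts hold after any history:
\begin{itemize}
\item[(F1)] The next state is $\one$ with probability at least $\eta^N$.
\item[(F2)] With probability at least $\eta^{Nk}$, no new request arrives during the next $k$ slots and every transmission in them completes its file. On this event each user is served at most once, so the $k$ values of $\xi$ sum to at most $NP-k\beta$.
\end{itemize}

\subsection{The loss identity}

A \emph{policy} means a map $\pi$ with $\pi(x)\in\cA(x)$. We use three standard consequences of (F1) \cite[Ch.~8]{Put94}. Each policy has a unique stationary distribution. These distributions include all extreme points of the polytope of stationary $y$. Finally, $G_t-G_t(\one)$ converges to a function $h_\gamma$ such that
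\[
\delta_\gamma(x,a)=g(\gamma)+h_\gamma(x)-r(a)+\gamma p(a)-\E_{x,a}h_\gamma
\]
has minimum 0 over $a\in\cA(x)$ for every $x$. Call an action \emph{$\gamma$-tight} at $x$ if $\delta_\gamma(x,a)=0$, and call a policy $\gamma$-tight if all its actions are. A stationary $y$ attains $g(\gamma)$ exactly when it uses only $\gamma$-tight actions.

Let $\E_t$ denote expectation given the history up to and including the decision of slot $t$. Suppose $X(t)$ is bounded and is determined a fixed number of slots after $t$. By the martingale strong law, the time average of $X(t)-\E_tX(t)$ tends to 0 with probability 1. Fix a sample path on which this holds for the finitely many processes used below. Fix any sequence of horizons along which their time averages converge, and write $\avg{X}$ for the limits. Then $\avg{X}=\avg{\E_tX}$, and the increments of a bounded process average to 0.

For a $C$-bounded algorithm, put $\cL=\mu^*-\avg r$ and $\ell_\gamma(t)=\delta_\gamma(F(t),a(t))+\gamma U(t)\ge0$. Equation \eqref{eq:queue} gives $\avg{\xi+U}=0$. With \eqref{eq:dual} this yields:
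\begin{equation}\label{eq:loss}
\cL=\avg{\ell_\gamma}\qquad\mbox{for all }\gamma\in[\gamma_0,\gamma_1].
\end{equation}
Thus throughput is lost only through actions that are not tight and through wasted budget. By Lemma \ref{lem:span}, a lower bound on $\cL$ for all algorithms is a lower bound on $\mu^*-\mu_C$. An upper bound on $\cL$ for one algorithm is an upper bound on $\mu^*-\mu_C$.

\subsection{Keeping the queue away from its boundaries}

Exponential Lyapunov functions will be built from triples $(\pi,\theta,u)$, with $u$ a positive function, that satisfy:
\begin{equation}\label{eq:super}
e^{\theta\xi(\pi(x))}\,\E_{x,\pi(x)}u\le u(x)\qquad\mbox{for all }x.
\end{equation}

\begin{lemma}\label{lem:drift}
Some $\gamma_1$-tight policy satisfies \eqref{eq:super} with a $\theta>0$. If $\gamma_0>0$, some $\gamma_0$-tight policy satisfies \eqref{eq:super} with a $\theta<0$.
\end{lemma}
\begin{IEEEproof}
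Let $y$ be optimal for a budget $\beta'$ slightly below $\beta$. Then $y[r-\gamma_1p]\ge\mu^*(\beta')-\gamma_1\beta'=g(\gamma_1)$, so $y$ uses only $\gamma_1$-tight actions. Also $y[\xi]<0$. Some extreme point in a decomposition of $y$ has both properties. Assigning tight actions to its transient states gives a $\gamma_1$-tight policy whose stationary mean $\bar\xi$ of $\xi$ is negative.

If $\gamma_0>0$, take $\beta'$ slightly above $\beta$ instead. Then $y[r-\gamma_0p]=g(\gamma_0)+\gamma_0(\beta'-y[p])$, which forces $y[p]=\beta'$ and $\gamma_0$-tightness. As before, we obtain a $\gamma_0$-tight policy with $\bar\xi>0$.

For either policy, solve the Poisson equation $\xi(\pi(x))+\E_{x,\pi(x)}f-f(x)=\bar\xi$ and set $u=e^{\theta f}$. For $|\theta|\le1$, the ratio of the two sides of \eqref{eq:super} is at most $1+\theta\bar\xi+K\theta^2$. This is below 1 when $\theta$ is small and has the sign opposite to $\bar\xi$.
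\end{IEEEproof}

The algorithms of this section use a \emph{guard}: whenever $Q(t)>C-P$ and no pause is in progress, they begin a pause of $k_0$ silent slots. A guarded algorithm is $C$-bounded.

\begin{lemma}\label{lem:boundary}
Fix $k_0$ and a triple satisfying \eqref{eq:super}. Consider a guarded algorithm with $C\ge P+k_0\beta$, and let $0\le D\le C$.
\begin{enumerate}
\item[(a)] Suppose $\theta>0$ and $e^{-\theta\beta k_0}\max u\le\frac12\min u$. If the algorithm follows $\pi$ outside pauses whenever $Q(t)\ge C-D$, then the fraction of paused slots is at most $Ke^{-\theta D}$.
\item[(b)] Suppose $\theta<0$. If the algorithm follows $\pi$ outside pauses whenever $Q(t)<D$, then $\avg U\le Ke^{-|\theta|D}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $Y(t)=u(F(t))e^{\theta(Q(t)-C)}$. On an unpaused slot with $Q(t)\ge\max\{C-D,\beta\}$ there is no waste, so the drift of $Y$ is at most 0 by \eqref{eq:super}. On any other unpaused slot, $Y(t+1)\le Ke^{-\theta D}$. Each pause starts with $Y\ge e^{-\theta P}\min u$ and at least halves $Y$. The claim follows because the increments of $Y$ average to 0.

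(b) Let $X(t)=u(F(t))e^{\theta Q(t)}$. On an unpaused slot with $Q(t)<D$, we have $\E_tX(t+1)\le X(t)e^{\theta U(t)}$. If $U(t)>0$ then $Q(t)<\beta$, and so $X(t)\ge c$. Hence the drift on such a slot is at most $-cU(t)$. On every other slot $Q(t)\ge D-P-k_0\beta$, so $X(t+1)\le Ke^{-|\theta|D}$. Averaging gives the claim.
\end{IEEEproof}

\subsection{The exponent}

Suppose $\beta$ is not a corner, and write $\gamma=\gamma_0=\gamma_1$. For real $\theta$, let $\rho(\theta)$ be the minimum, over $\gamma$-tight policies $\pi$, of the spectral radius of the matrix with entries $e^{\theta\xi(\pi(x))}\Pr[x'\mid x,\pi(x)]$. Define:
\[
\theta_+=\sup\{\theta\ge0:\rho(\theta)\le1\},\qquad
\theta_-=\begin{cases}\sup\{\theta\ge0:\rho(-\theta)\le1\}&\mbox{if }\gamma>0,\\ \infty&\mbox{if }\gamma=0.\end{cases}
\]
Both are positive by Lemma \ref{lem:drift}. The exponent $\theta^*\in(0,\infty]$ is given by:
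\begin{equation}\label{eq:thetastar}
\frac1{\theta^*}=\frac1{\theta_+}+\frac1{\theta_-}.
\end{equation}
The function $\ln\rho$ is $P$-Lipschitz. Hence $\rho(\theta_+)=1$ if $\theta_+$ is finite, and $\rho(-\theta_-)=1$ if $\theta_-$ is finite. Fact (F2) gives $\rho(-\theta)\ge\eta^Ne^{\theta\beta}$ for $\theta\geq 0$, so $\theta^*$ is finite whenever $\gamma>0$.

Consider the risk-sensitive operator (compare \cite{HM72}):
\[
(\mathcal T_\theta v)(x)=\min\{e^{\theta\xi(a)}\E_{x,a}v:\ a\mbox{ is $\gamma$-tight at }x\}.
\]
Tight policies may have transient states, so the existence of a strictly positive eigenvector needs proof. It is supplied by Lemma \ref{lem:lip}.

\begin{lemma}\label{lem:eigen}
For each real $\theta$ there is a positive function $u_\theta$ with $\mathcal T_\theta u_\theta=\rho(\theta)u_\theta$.
\end{lemma}
\begin{IEEEproof}
Constants in this proof may depend on $\theta$. Let $v_0\equiv1$ and $v_{t+1}=\mathcal T_\theta v_t$. The operator is monotone and positively homogeneous, so $e^{-|\theta|P}v_t\le v_{t+1}\le e^{|\theta|P}v_t$. With (F1) this gives $v_t(x)\ge cv_t(\one)$. We next prove a reverse inequality. Call user $n$ \emph{profitable} if $\omega_n>0$.

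Suppose $n$ is not profitable. By Lemma \ref{lem:lip}, $h_\gamma$ does not depend on $x_n$, and serving $n$ never has positive net reward. Let $x^1,x^0$ be as in the proof of that lemma. If $a$ is tight at $x^1$, it follows that the action $a^0$, obtained by setting $a_n=0$, is tight at $x^0$. We claim:
\begin{equation}\label{eq:harnack}
v_t(x^0)\le\eta^{-1}e^{|\theta|P}v_t(x^1).
\end{equation}
This holds for $t=0$. For the step to $t+1$, let $a$ be the minimizer at $x^1$ and use $a^0$ at $x^0$. If $a_n=0$, the claim follows from the induction hypothesis. If $a_n\ne0$, each transition probability from $(x^0,a^0)$ is at most $1/\eta$ times the corresponding one from $(x^1,a)$, and $|\xi(a)-\xi(a^0)|\le P$. This proves \eqref{eq:harnack}.

Suppose now that a profitable user $n$ is active. Lemma \ref{lem:lip} gives $\nabla_nh_\gamma\le(1-\eta)\omega_n$. Serving only user $n$, with the action $\alpha$ that defines $\omega_n$, improves on silence by $\phi_n(\alpha)(\omega_n-\E[\nabla_nh_\gamma])>0$. So silence is not tight. Consequently, if tight actions are used from state $\one$, then on the event (F2) all profitable users are idle after $N$ slots. One more slot then reaches, with probability at least $\eta^N$, any prescribed state $z$ in which all unprofitable users are active. Thus $v_{t+N+1}(\one)\ge cv_t(z)$. Together with \eqref{eq:harnack}, this gives $\max v_t\le K\min v_t$ for all $t$.

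The remaining step is the bounded orbit argument of nonlinear Perron--Frobenius theory \cite{GG04}. The sequence $\max v_t$ is submultiplicative and $\min v_t$ is supermultiplicative. So there is $\bar\rho>0$ with $K^{-1}\le v_t/\bar\rho^{\,t}\le K$. The positive function $v=\liminf_tv_t/\bar\rho^{\,t}$ satisfies $\mathcal T_\theta v\le\bar\rho v$. Hence $\bar\rho^{-t}\mathcal T_\theta^tv$ decreases in $t$, and it stays above $(\min v)/K$. Its limit $u_\theta$ is positive and satisfies $\mathcal T_\theta u_\theta=\bar\rho u_\theta$. The matrix of every tight policy maps $u_\theta$ to at least $\bar\rho u_\theta$, with equality for a minimizing policy. Therefore $\bar\rho=\rho(\theta)$.
\end{IEEEproof}

\subsection{Performance theorem away from corners}

Let $\pi_+$ and $\pi_-$ be minimizing policies in Lemma \ref{lem:eigen} for $\theta=\theta_+$ and $\theta=-\theta_-$, when these are finite. If $\theta_+=\infty$, let $\pi_+$ be a tight policy whose matrix has spectral radius at most 1 for arbitrarily large $\theta$. One exists because there are finitely many policies. The \emph{threshold algorithm} is:
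\begin{itemize}
\item If $\gamma=0$, set $q^*=0$. If $\gamma>0$, set $q^*=\theta^*C/\theta_-$ when $\theta_+<\infty$, and $q^*=C-(2^N+2)P$ when $\theta_+=\infty$.
\item Follow $\pi_-$ when $Q(t)<q^*$ and $\pi_+$ when $Q(t)\ge q^*$.
\item Apply the guard, with $k_0$ as in Lemma \ref{lem:boundary}(a) if $\theta_+<\infty$ and $k_0=1$ otherwise.
\end{itemize}

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:interior}, and suppose $\beta$ is not a corner. If $\theta^*<\infty$, there are constants $c,K>0$ such that for all sufficiently large $C$:
\[
ce^{-\theta^*C}\le\mu^*-\mu_C\le Ke^{-\theta^*C}.
\]
If $\theta^*=\infty$, then $\mu_C=\mu^*$ for all sufficiently large $C$. In both cases the threshold algorithm achieves the upper bound on the gap with probability 1.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Outside pauses the algorithm uses tight actions. By \eqref{eq:loss}, $\cL$ is at most $\gamma\avg U$ plus $K$ times the fraction of paused slots. If $\theta_+<\infty$, then $\theta_+(C-q^*)=\theta^*C$, and $\theta_-q^*=\theta^*C$ when $\gamma>0$. Lemma \ref{lem:boundary} gives $\cL\le Ke^{-\theta^*C}$.

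If $\theta_+=\infty$, then $\xi$ sums to at most 0 around every cycle of possible transitions under $\pi_+$. Otherwise the spectral radius would tend to infinity with $\theta$. Removing cycles shows that $\xi$ sums to at most $2^NP$ along every path. Thus $Q(t)\le C-P$ for large $C$, and no pause occurs. Then $\cL=\gamma\avg U$, which is 0 if $\gamma=0$ and is at most $Ke^{-\theta_-C}$ otherwise.

\emph{Converse.} Let $\theta^*<\infty$ and consider any $C$-bounded algorithm. Define:
\[
X(t)=u_{-\theta_-}(F(t))e^{-\theta_-Q(t)},\qquad Y(t)=u_{\theta_+}(F(t))e^{-\theta_+(C-Q(t))}.
\]
If one exponent is infinite, omit the corresponding process everywhere below. By \eqref{eq:thetastar}, on every slot at least one process is at least $\varepsilon=c\,e^{-\theta^*C}$.

Fix a constant $k$. Let $\tilde X,\tilde Y$ be the values of $X(t+k),Y(t+k)$ with $Q(t+k)$ replaced by $Q(t)+\sum_{s=t}^{t+k-1}\xi(s)$. Put $B=\sum_{s=t}^{t+k-1}\ell_\gamma(s)$. The processes so modified are bounded by $K$ during these $k$ slots. By Lemma \ref{lem:eigen}, a tight action does not decrease their conditional means. Any other action has $\delta_\gamma\ge c$. Hence:
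\begin{equation}\label{eq:sub}
\E_t\tilde X\ge X(t)-K\E_tB,\qquad\E_t\tilde Y\ge Y(t)-K\E_tB.
\end{equation}
Waste only raises the queue, and $\gamma>0$ whenever $X$ is present. Hence:
\begin{equation}\label{eq:reflect}
X(t+k)\ge\tilde X-KB,\qquad Y(t+k)\ge\tilde Y.
\end{equation}
Choose $k$ so large that the event (F2) implies $\tilde X\ge2X(t)$ and $\tilde Y\le Y(t)/2$.

Let $\psi(z)=z-\varepsilon\ln(z+\varepsilon)$ for $z\ge0$. Then $0\le\psi'\le1$, and:
\[
\psi(z')-\psi(z)-\psi'(z)(z'-z)=\varepsilon(j-1-\ln j),\qquad\mbox{where } j=\frac{z'+\varepsilon}{z+\varepsilon}.
\]
The right side is nonnegative. If $z\ge\varepsilon$ and either $z'\ge2z$ or $z'\le z/2$, then $j\ge3/2$ or $j\le3/4$, and the right side is at least $\varepsilon/30$. Put $\Phi(t)=\psi(X(t))+\psi(Y(t))$. From \eqref{eq:sub}, \eqref{eq:reflect} and (F2):
\[
\E_t[\Phi(t+k)-\Phi(t)]\ge\eta^{Nk}\varepsilon/30-K\E_tB.
\]
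The left side averages to 0 and $\avg B=k\cL$. Therefore $\cL\ge c\,e^{-\theta^*C}$.
\end{IEEEproof}

\subsection{Performance theorem at a corner}

Now suppose $\Lambda=\gamma_1-\gamma_0>0$. Write $\delta_i$ and $\ell_i$ for $\delta_{\gamma_i}$ and $\ell_{\gamma_i}$. Define:
\[
d=\frac{h_{\gamma_0}-h_{\gamma_1}}{\Lambda},\qquad m_2(x,a)=\E_{x,a}\big[(\xi(a)+d(\cdot)-d(x))^2\big].
\]
Equation \eqref{eq:dual} gives:
\begin{equation}\label{eq:poisson}
\delta_1(x,a)-\delta_0(x,a)=\Lambda\,[\xi(a)+\E_{x,a}d-d(x)].
\end{equation}
For stationary $y$ we have $y[\delta_i]=\mu^*-y[r]+\gamma_iy[\xi]$. Since $\gamma_1>0$, the optimal $y$ for budget $\beta$ are exactly those with $y[\delta_0+\delta_1]=0$. They form a face of the stationary polytope. Let $\sigma^2$ be the minimum of $y[m_2]$ over this face. It is attained by a policy $\pi^\circ$, whose recurrent class $\mathcal R$ contains $\one$.

On the recurrent class of an optimal policy, \eqref{eq:poisson} makes $\sum_{s<t}\xi(s)+d(F(t))$ a martingale. Thus $\sigma^2$ is the smallest asymptotic variance per slot of the energy spent by an optimal policy. It is positive, since otherwise $\sum_{s<t}\xi(s)$ would be bounded under $\pi^\circ$, contrary to (F2).

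Let $\pi_1$ and $\pi_0$ be the $\gamma_1$-tight and $\gamma_0$-tight policies of Lemma \ref{lem:drift}. If $\gamma_0=0$, let $\pi_0$ be any $0$-tight policy. Let $D$ be a sufficiently large constant times $\ln C$. The \emph{corner algorithm} is:
\begin{itemize}
\item If $D\le Q(t)<C-D$ and $F(t)\in\mathcal R$, follow $\pi^\circ$.
\item Otherwise follow $\pi_0$ if $Q(t)<C/2$, and $\pi_1$ if $Q(t)\ge C/2$.
\item Apply the guard, with $k_0$ as in Lemma \ref{lem:boundary}(a) for $\pi_1$.
\end{itemize}

\begin{theorem}\label{thm:corner}
Assume \eqref{eq:interior}, and suppose $\beta$ is a corner. Then, as $C\to\infty$:
\[
\mu^*-\mu_C=\frac{\Lambda\sigma^2}{2C}+O\!\left(\frac{\ln C}{C^2}\right).
\]
The corner algorithm achieves a gap of this form with probability 1.
\end{theorem}
\begin{IEEEproof}
Consider any $C$-bounded algorithm. Let $Z(t)=Q(t)+d(F(t))$ and $\Delta(t)=Z(t+1)-Z(t)$. By \eqref{eq:queue} and \eqref{eq:poisson}:
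\begin{equation}\label{eq:Zdrift}
\E_t\Delta(t)=(\ell_1(t)-\ell_0(t))/\Lambda.
\end{equation}
The increment of $Z(C-Z)$ is $(C-2Z)\Delta-\Delta^2$, and it averages to 0. Using \eqref{eq:Zdrift} and \eqref{eq:loss}:
\[
\Lambda\avg{\Delta^2}=\avg{(C-2Z)(\ell_1-\ell_0)}=2C\cL-2\avg{Z\ell_1+(C-Z)\ell_0}.
\]
Moreover, $|Z-Q|\le K$ and $|\avg{\Delta^2}-\avg{m_2}|\le K\avg U\le K\cL$. Therefore:
\begin{equation}\label{eq:identity}
\Big|\,C\cL-\frac\Lambda2\avg{m_2}-\avg{Q\ell_1+(C-Q)\ell_0}\Big|\le K\cL.
\end{equation}

\emph{Converse.} For large $K$, the inequality $y[m_2]\ge\sigma^2-Ky[\delta_0+\delta_1]$ holds at each of the finitely many extreme points. It therefore holds for every stationary $y$, and so $\avg{m_2}\ge\sigma^2-K\cL$. Then \eqref{eq:identity} gives $(C+K)\cL\ge\Lambda\sigma^2/2$.

\emph{Achievability.} Consider the corner algorithm with $C$ large. Call slot $t$ \emph{central} if $2D\le Q(t)\le C-2D$, and \emph{stray} if it is central and $F(t)\notin\mathcal R$. During the $\lfloor D/P\rfloor-1$ slots before a central slot, the queue lies in $[D,C-D)$ and there is no pause. A visit to $\one$ during those slots would keep the state in $\mathcal R$ up to slot $t$. By (F1), the fraction of stray slots is thus at most $Ke^{-cD}$. By Lemma \ref{lem:boundary}, the same bound holds for the fraction of paused slots and for $\gamma_0\avg U$. Choose the constant in $D$ so that all three are at most $K/C^2$.

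If $Q(t)\ge2D$, then $\ell_1(t)=0$ unless the slot is stray or paused. If $Q(t)\le C-2D$, then $\delta_0=0$ unless the slot is stray. Hence:
\begin{equation}\label{eq:edge}
\avg{Q\ell_1+(C-Q)\ell_0}\le4D\cL+K/C.
\end{equation}

We next bound the fraction of noncentral slots. Let $\chi$ be a convex function whose second derivative is 1 within distance $1+\max|d|$ of $[0,2D]\cup[C-2D,C]$ and is 0 elsewhere. It can be chosen with $|\chi'|\le KD$. For a large constant $k$, the event (F2) implies that either $|Z(t+k)-Z(t)|\ge1$ or the waste in these $k$ slots is at least 1. If $t$ is noncentral and the first alternative holds, then $\chi(Z(t+k))$ exceeds the tangent of $\chi$ at $Z(t)$ by at least $1/2$. Bound the tangent term by \eqref{eq:Zdrift} and the probability of the second alternative by Markov's inequality. This gives:
\[
\E_t[\chi(Z(t+k))-\chi(Z(t))]\ge\frac{\eta^{Nk}}2\,1\{t\mbox{ noncentral}\}-KD\,\E_t\sum_{s=t}^{t+k-1}(\ell_0(s)+\ell_1(s)).
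\]
Averaging shows that the fraction of noncentral slots is at most $KD\cL$.

The stationary distribution of $\pi^\circ$ is the only one supported on the pairs $(x,\pi^\circ(x))$ with $x\in\mathcal R$. By considering extreme points again, $y[m_2]-\sigma^2$ is at most $K$ times the mass of $y$ outside these pairs. Only noncentral or stray slots contribute such mass. Thus $\avg{m_2}\le\sigma^2+KD\cL+K/C^2$. Substituting this and \eqref{eq:edge} into \eqref{eq:identity} gives:
\[
(C-KD)\cL\le\Lambda\sigma^2/2+K/C.
\]
Since $D=O(\ln C)$, the result follows.
\end{IEEEproof}

Under \eqref{eq:interior}, the order $1/C$ obtained in \cite{WN14} is therefore the true order precisely at the corners.

\section{Downloading with Unknown Statistics}\label{sec:learn}

Assumption \eqref{eq:interior} is now dropped. The access point knows $M$, $\beta$, $C$, the rewards $w_n$ and the powers $p_n(\cdot)$, and it observes the file states. It does not know the probabilities $\lambda_n$ or $\phi_n(\alpha)$ for $\alpha\ne0$. List these as $\nu_1,\ldots,\nu_A$, where $A=\sum_n|\cA_n|$. Let $w=\max_nw_n$.

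A slot is a \emph{trial} of $\phi_n(\alpha)$ if user $n$ is served with $\alpha$, and a trial of $\lambda_n$ if user $n$ is idle. The trial \emph{succeeds} if the user changes state. In $t$ slots there are at most $Mt$ completions and at most $Mt+N$ requests. If $m_j$ counts the trials of $\nu_j$ in these slots, then:
\begin{equation}\label{eq:count}
\sum_j\nu_j\E[m_j]\le2Mt+N.
\end{equation}

\subsection{The learning algorithm}

Divide time into stages of lengths $L=1,2,4,\ldots$. The queue carries over between stages, but the observations are discarded. In a stage of length $L$, put $b=\max\{1,\sqrt{ML/A}\}$ and:
\[
\zeta(z)=\begin{cases}b^{1/2}z^{1/4}&\mbox{if }0\le z\le b^2,\\0&\mbox{if }z>b^2.\end{cases}
\]
The stage proceeds as follows:
\begin{itemize}
\item Start with $\hat\nu_j=1$ for all $j$.
\item When the number of trials of $\nu_j$ reaches $m\in\{1,2,4,\ldots\}$, with $s$ successes so far, replace $\hat\nu_j$ by:
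\[
\hat\nu_{j,m}=\min\{1,\bar z/m\},\qquad\mbox{where }\bar z=\max\{z\ge0:z-\zeta(z)\le s\}.
\]
\item On each slot, take a maximizing action in \eqref{eq:dp} for the current model $\hat\nu$, with horizon equal to the number of slots left in the stage.
\end{itemize}
Feasibility in \eqref{eq:dp} depends only on the known powers, so the algorithm is $C$-bounded. Below, a hat marks a quantity computed in the model $\hat\nu$.

\subsection{Sensitivity and estimation bounds}

\begin{lemma}\label{lem:sens}
If $0\le\nabla_nf\le w_n$ for all $n$, then for any two models $\nu,\hat\nu$ and any pair $(x,a)$:
\begin{equation}\label{eq:sens}
[\hat r(a)+\hat\E_{x,a}f]-[r(a)+\E_{x,a}f]\le w\sum_{j\ \mathrm{tried\ at}\ (x,a)}(\hat\nu_j-\nu_j)^+.
\end{equation}
Further, there are constants $\bar m_j\ge0$ with $\sum_j\bar m_j\nu_j\le2M$ such that, for every $\hat\nu$:
\begin{equation}\label{eq:deficit}
\mu_C-\hat\mu_C\le w\sum_j\bar m_j(\nu_j-\hat\nu_j)^+.
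\end{equation}
\end{lemma}
\begin{IEEEproof}
The expression $r(a)+\E_{x,a}f$ depends only on the parameters tried at $(x,a)$, and it is affine in each. Its derivative is $\E[\nabla_nf]$ with respect to a tried $\lambda_n$, and $w_n-\E[\nabla_nf]$ with respect to a tried $\phi_n(a_n)$. Both lie in $[0,w]$. Changing the parameters one at a time proves \eqref{eq:sens}.

Now run the true optimal $t$-slot rule in the true system, from a fixed initial state. By Lemma \ref{lem:lip}, inequality \eqref{eq:sens} applies to each $\hat J_k(\cdot,q)$. Use it with the two models exchanged. Together with \eqref{eq:dp} for the model $\hat\nu$, it telescopes to:
\[
\hat J_t\ge J_t-w\sum_j\E[m_j](\nu_j-\hat\nu_j)^+.
\]
Divide by $t$ and pass to a subsequence on which each $\E[m_j]/t$ has a limit $\bar m_j$. These limits do not depend on $\hat\nu$, and \eqref{eq:count} gives $\sum_j\bar m_j\nu_j\le2M$.
\end{IEEEproof}

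In each stage, regard the outcomes for each parameter as being read from an infinite i.i.d.\ Bernoulli sequence. Then $\hat\nu_{j,m}$ is defined even if $m$ trials never occur. Let $K_0$ denote an absolute constant that may change from line to line.

\begin{lemma}\label{lem:est}
With sums taken over $m\in\{1,2,4,\ldots,L\}$, each $j$ satisfies:
\[
\E\sum_m(\nu_j-\hat\nu_{j,m})^+\le\frac{K_0\nu_j}{b},\qquad
\E\sum_mm\Big(\hat\nu_{j,m}-\nu_j-\frac{\nu_j}{b}\Big)^+\le K_0\big(b+\ln^3(2L)\big).
\]
\end{lemma}
\begin{IEEEproof}
Put $z=m\nu_j$. The number $s$ of successes satisfies $\E(s-z)^2\le z$, and $\E(s-z)^4\le4z^2$ if $z\ge1$. The values of $z$ form a geometric progression with ratio 2.

For the first bound we may assume $\nu_j>0$. Since $\bar z\ge s$, the ratio $(\nu_j-\hat\nu_{j,m})^+/\nu_j$ is at most $(z-s)^+/z$. It vanishes unless $z-s>\zeta(z)$. If $z>b^2$, its mean is at most $z^{-1/2}$. If $z\le b^2$, the event $z-s>\zeta(z)$ requires $z>1$, and the mean is at most:
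\[
\frac{\E(s-z)^4}{z\,\zeta(z)^3}\le4z^{1/4}b^{-3/2}.
\]
Each of the two geometric series sums to at most $K_0/b$.

For the second bound, each term is at most $(s-z-z/b)^++(\bar z-s)$. The mean of the first part is at most $\sqrt z$ if $z\le b^2$, and at most $4z^2/(z/b)^3=4b^3/z$ if $z>b^2$. These sum to at most $K_0b$.

The second part is 0 if $s>b^2$. Otherwise $\bar z\le b^2$ and $\bar z-s\le\zeta(\bar z)\le b$. In that case either $\bar z\le2s$ or $\bar z\le2\zeta(\bar z)$, and the latter forces $\bar z\le3b^{2/3}$. Hence $\bar z-s\le b^{1/2}(2s)^{1/4}+3b^{2/3}$. By Jensen's inequality, the terms with $z\le2b^2$ contribute at most $K_0(b+b^{2/3}\ln(2L))$. A term with $z>2b^2$ contributes at most $b\Pr[s\le z/2]\le4b/z$, and these sum to at most $K_0$. Finally, $b^{2/3}\ln(2L)\le b+\ln^3(2L)$.
\end{IEEEproof}

\subsection{Performance theorem}

Define the regret by $\mathrm{Reg}(T)=T\mu_C-\E\sum_{t<T}r(t)$.

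\begin{theorem}\label{thm:learn}
(a) For every system and every $C\ge0$, the learning algorithm is $C$-bounded and its time average reward converges to $\mu_C$ with probability 1. For all $T\ge1$:
\[
\mathrm{Reg}(T)\le K_0w\left[\sqrt{AMT}+A\Big(N+\frac{MC}\beta\Big)\ln^4(2T)\right].
\]
(b) Let $M\ge1$, $k\ge2$, $T\ge2k$ and $C\ge0$. For every algorithm that is not given the probabilities, there is a system with $A=M(k+1)$ on which:
\[
\mathrm{Reg}(T)\ge wM\left(\frac{\sqrt{k\lfloor T/2\rfloor}}{40}-1\right).
\]
Thus the leading term $w\sqrt{AMT}$ in (a) is optimal up to an absolute constant.
\end{theorem}
\begin{IEEEproof}
(a) Fix a stage of length $L$. The updates divide it into at most $1+A\log_2(2L)$ \emph{epochs}, on each of which $\hat\nu$ is constant. Every model has $\hat\mu^*\le Mw$, so \eqref{eq:span} holds in every model with $S$ replaced by $\hat S=3w(N+MC/\beta)$.

On a slot $t$ with $k$ slots left in the stage, the choice of action and \eqref{eq:sens} give:
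\[
r(t)\ge\hat J_k(F(t),Q(t))-\E_t\hat J_{k-1}(F(t+1),Q(t+1))-w\sum_{j\ \mathrm{tried}}(\hat\nu_j-\nu_j)^+.
\]
Replacing the conditional expectation by its realized value creates a martingale difference bounded by $W$. The value functions then telescope within each epoch. By \eqref{eq:span}, they contribute at least $\hat\mu_C$ times the length of the epoch, minus $2\hat S$.

The estimate $\hat\nu_{j,m}$ is in force for at most $m$ trials of $\nu_j$, and the initial estimate for at most one. Now apply \eqref{eq:deficit}. Over any initial segment of the stage, $\sum_t(\mu_C-r(t))$ is at most a sum of the martingale differences plus the nonnegative variable:
\begin{align*}
\Xi_L={}&2\hat S\big(1+A\log_2(2L)\big)+Lw\sum_j\bar m_j\sum_m(\nu_j-\hat\nu_{j,m})^+\\
&+w\sum_j\Big[1+\frac{\nu_jm_j}{b}+\sum_mm\Big(\hat\nu_{j,m}-\nu_j-\frac{\nu_j}b\Big)^+\Big].
\end{align*}
Here $m_j$ counts trials in the whole stage. Note that $ML/b+Ab\le2\sqrt{AML}+A$. Lemma \ref{lem:est} and \eqref{eq:count} then give:
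\begin{equation}\label{eq:stage}
\E\,\Xi_L\le K_0w\left[\sqrt{AML}+A\Big(N+\frac{MC}\beta\Big)\ln^3(2L)\right].
\end{equation}
The first $T$ slots meet only stages with $L\le T$. Summing \eqref{eq:stage} over them proves the regret bound.

Also, $\sum_L\E\,\Xi_L/L<\infty$, so $\Xi_L/L\to0$ with probability 1. The first $T$ martingale differences sum to $o(T)$ with probability 1. Hence the throughput is at least $\mu_C$, and Lemma \ref{lem:span} gives convergence.

(b) We use the following result of Auer et al.\ \cite[Theorem 5.1 and Appendix A]{ACFS02}. Let $H\ge k\ge2$ and $\epsilon=\frac14\sqrt{k/H}$. Among $k$ Bernoulli arms, let one uniformly random arm have mean $\frac12+\epsilon$ and the others mean $\frac12$. Then every strategy has expected regret at least $\sqrt{kH}/20$ over $H$ plays.

Take $H=\lfloor T/2\rfloor$ and $N=M$ users, each with $\lambda_n=1$, $w_n=w$, and $k$ nonzero actions of unit power. Set $\beta=M$, so that the queue stays at 0. Independently for each user, draw the completion probabilities as above.

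Put $\phi^*=\frac12+\epsilon$ and $\bar g=\phi^*/(1+\phi^*)$. If user $n$ uses an action with completion probability $\phi$ on slot $t$, a direct calculation gives:
\[
\bar g-\phi=F_n(t)\,\frac{\phi^*-\phi}{1+\phi^*}+\bar g\,\E_t[F_n(t+1)-F_n(t)].
\]
Hence $\mu_C=Mw\bar g$, and user $n$ contributes at least $\frac w2\E\sum_{t<T}F_n(t)(\phi^*-\phi)-w$ to the regret.

Since $\lambda_n=1$, the user is active on at least $H$ slots. Its decisions on the first $H$ of them form a strategy for the bandit problem. Indeed, the other users supply only independent randomization, and an unserved slot costs at least as much as a play whose outcome is ignored. So the expected sum is at least $\sqrt{kH}/20$. Add over the users and choose a realization of the parameters that is at least as bad as the average.
\end{IEEEproof}

If $M<N$ is required, as in \cite{WN14}, add to the system in part (b) one user whose only action is 0. This raises $A$ by one and leaves the regret unchanged. The gap to $\mu^*$ can also be removed altogether by letting the queue bound grow.

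\begin{corollary}
Run the learning algorithm with $C=\beta\sqrt L$ in the stage of length $L$. Then $Q(t)\le\beta\sqrt{t+1}$ for all $t$, the average power constraint holds on every sample path, and the throughput is $\mu^*$ with probability 1.
\end{corollary}
\begin{IEEEproof}
The stage of length $L$ starts at slot $L-1$. This gives the queue bound, and the power constraint follows from \eqref{eq:queue}. By \eqref{eq:stage}, the series $\sum_L\E\,\Xi_L/L$ still converges. By Theorem \ref{thm:uniform}, $\mu_{\beta\sqrt L}\to\mu^*$. The last step in the proof of Theorem \ref{thm:learn}(a) then shows that the throughput is at least $\mu^*$, which is the largest possible value.
\end{IEEEproof}

\section{Single User Example}\label{sec:single}

Take one user with reward $w$, request probability $\lambda\in(0,1)$, and one nonzero action with power $p>0$ and completion probability $\phi\in(0,1)$. Transmitting whenever possible uses average power $\beta_0=p\lambda/(\lambda+\phi)$, and $\mu^*(\beta)=(w\phi/p)\min\{\beta,\beta_0\}$. There are three cases.
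\begin{itemize}
\item If $\beta\ge p$, the queue stays at 0 and the gap is zero.
\item If $\beta<p$ and $\beta\ne\beta_0$, Theorem \ref{thm:exp} applies. For $\beta<\beta_0$ silence is tight, so $\theta_+=\infty$. For $\beta>\beta_0$ the price is 0, so $\theta_-=\infty$. In both cases the finite exponent comes from the policy that always transmits. Thus $\theta^*=|\theta|$, where $\theta$ is the nonzero root, with $e^{\theta\beta}>1-\lambda$, of:
\[
e^{\theta(p-\beta)}\left[1-\phi+\frac{\phi\lambda}{e^{\theta\beta}-1+\lambda}\right]=1.
\]
\item If $\beta=\beta_0$, then $\Lambda=w\phi/p$. The variance formula for a two-state chain gives $\sigma^2=p^2\lambda\phi(2-\lambda-\phi)/(\lambda+\phi)^3$. By Theorem \ref{thm:corner}:
\[
\mu^*-\mu_C\sim\frac{\phi^2(2-\lambda-\phi)}{2(\lambda+\phi)^2}\cdot\frac{\beta w}{C}.
\]
\end{itemize}
In the last case $P\mu^*=\phi\beta w$, and the first factor tends to 1 as $\phi$ and $\lambda/\phi$ tend to 0. So Theorem \ref{thm:uniform} is tight up to an absolute factor on these systems.

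For a numerical instance, let $\lambda=\phi=1/2$ and $p=1$. At $\beta=1/2$ the gap is asymptotic to $w/(16C)$. At $\beta=1/3$ it has order $((\sqrt5-1)/2)^{3C}$.

\section{Conclusions}

For memoryless downloading with any number of users, a deterministic queue bound $C$ costs $O(1/C)$ in throughput. When all request and completion probabilities lie strictly between 0 and 1, this order is exact only at corner budgets, where its constant is a slope change times half a variance. At other budgets the cost is eventually zero or is exponentially small, with the exponent \eqref{eq:thetastar}. The best throughput under a given bound can be learned with a minimax optimal leading regret term. The structural fact behind these results is that a waiting file is worth at most one file reward. Whether the same guarantees can be obtained with computation polynomial in $N$ is not settled here.

\end{document}
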